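\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{Exactly normal estimators from two observations\\ and distributions with a Gaussian component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $X,Y$ be independent sub-Gaussian vectors in $\R^d$ with known distributions, and let $U$ be an independent uniform variable. We prove that for a suitable function $\psi$ the vector
\[X-\psi(X-Y,U)\]
is exactly Gaussian. Thus Cram\'er's theorem fails for nonlinear equivariant statistics. A known population with a bounded density admits an exactly normal equivariant estimator of location iff it is sub-Gaussian, and then two observations suffice (four without randomization). For such populations on the line, the least variance of an exactly normal estimator is found, for large samples, up to an absolute constant factor.

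This gives an answer to a question of Kagan. A distribution has a nonsingular Gaussian component iff, in every sub-Gaussian population with a density, it is the error distribution of some equivariant estimator. A second characterization settles, for sub-Gaussian marginals on the line, which pairs admit the Gaussian-like dependence of Kagan and Klebanov.
\end{abstract}

\section{Introduction and ancillary lemmas}

Let $X_1,\ldots,X_n$ be a sample from a population $F(x-\theta)$, with $F$ known and $\theta\in\R^d$. An equivariant estimator of $\theta$ has the form
\begin{equation}\label{equiv}
T=\bar X-\psi(X_1-\bar X,\ldots,X_n-\bar X).
\end{equation}
We call it randomized if $\psi$ also depends on an independent variable $U$, uniform on $[0,1]$. The distribution of the error $T-\theta$ is free of $\theta$. We call $T$ {\it exactly normal} if this error is a centered Gaussian vector.

Two classical results concern the choice $\psi=0$. By the KLR-theorem (Kagan {\it et al.} (1965), (1973, Ch.~5)), for $d=1$, $n\ge3$ and a centered $F$ with finite variance, this choice minimizes the quadratic risk only if $F$ is Gaussian. By Cram\'er (1936), it gives an exactly normal estimator only if $F$ is Gaussian. Kagan (2019) obtained a two-sample version of the KLR-theorem whose solutions differ from each other by a Gaussian component. He asked for a statistical property characterizing the distributions that have such a component.

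We approach this question through the error distributions of all estimators (\ref{equiv}). If $F$ is a nonsingular Gaussian law, $\bar X$ is independent of the residuals, so every error has a Gaussian component. Our main result is that the Gaussian law itself can be reproduced, exactly and from two observations, in {\it every} sub-Gaussian population (Theorem 1). For bounded densities the tail condition is also necessary (Theorem 2), and on the line we find the order of the best variance (Theorem 3). Theorem 4 contains two answers to Kagan's question.

For one observation the matter is classical. One location experiment can be obtained from another by randomization iff the second error law is a convolution factor of the first (Boll (1955); see Torgersen (1972), Lehmann (1988)). With Cram\'er's theorem, this means that one non-Gaussian observation never yields a Gaussian one. The closest work known to us is Lou {\it et al.} (2024), where a uniform, Laplace or Erlang observation is converted to a Gaussian one with a small total variation error, by truncating a signed kernel. We also start from signed kernels, but the second observation lets us make them nonnegative with no error. A different comparison of sub-Gaussian and Gaussian vectors, in the convex order, is in van Handel (2025). Analytic properties related to Gaussian components were studied by Kagan and Klebanov (2010) and, for symmetric infinitely divisible laws, by Klebanov {\it et al.} (2015).

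\medskip
A vector $X$ is {\it sub-Gaussian with parameter} $s>0$ if
\[E\exp\{\mu\cdot(X-EX)\}\le\exp(s^2|\mu|^2/2),\qquad\mu\in\R^d .\]
Since $e^{a|x|^2/2}=Ee^{\sqrt a\,N\cdot x}$ for a standard Gaussian vector $N$, this implies
\begin{equation}\label{sq}
E\exp\{a|X-EX|^2/2\}\le(1-as^2)^{-d/2},\qquad 0<a<s^{-2}.
\end{equation}
Conversely, $X$ is sub-Gaussian if $Ee^{a|X|^2}<\infty$ for some $a>0$.

We write $\gamma_a$ for the density of $N(0,aI)$. For complex vectors, $z\cdot w=\sum z_iw_i$ without conjugation. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. We put $L=16d$.

The {\it tilt} of $X$ by $\mu$ is the probability law proportional to $e^{\mu\cdot x}P(X\in dx)$. The tilts of a sub-Gaussian vector need not be uniformly sub-Gaussian. The first lemma shows that with two vectors the bad tilts can be avoided. Its proof is the contact set argument of Alexandrov, Bakelman and Pucci.

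\begin{lemma}
Let $X,Y$ be centered and sub-Gaussian with parameter $1$. Every $\lambda\in\R^d$ can be written as $\mu_1+\mu_2$, with $|\mu_i|\le 8d|\lambda|$, so that the tilt of $X$ by $\mu_1$ and the tilt of $Y$ by $\mu_2$ are sub-Gaussian with parameter $\sqrt L$. Their means $m_i$ satisfy $|m_i|\le2|\mu_i|$.
\end{lemma}
{\it Proof of Lemma 1}. The function $\Lambda(\mu)=\log Ee^{\mu\cdot X}$ is smooth and convex, and $0\le\Lambda(\mu)\le|\mu|^2/2$. For $|h|=|\mu|$ we have $h\cdot\nabla\Lambda(\mu)\le\Lambda(\mu+h)\le2|\mu|^2$. Hence the mean $\nabla\Lambda(\mu)$ of the tilt has norm at most $2|\mu|$. The tilt has parameter $\sqrt L$ iff $\mu$ lies in the closed set
\[\mathcal G_1=\{\mu:\ \Lambda(\mu+h)-\Lambda(\mu)-h\cdot\nabla\Lambda(\mu)\le L|h|^2/2\ \mbox{ for all }h\}.\]

Put $\Phi(\mu)=\mu-\nabla\Lambda(\mu)/L$. For any $v$, the function $\Lambda(\mu)-L|\mu-v|^2/2$ attains its maximum. A maximizer $\mu$ satisfies $\Phi(\mu)=v$, belongs to $\mathcal G_1$, and has $(1-2/L)|\mu|\le|v|$. So, with $B_\rho$ the ball of radius $\rho$ about the origin,
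\[\Phi(\mathcal G_1\cap B_\rho)\supset B_{(1-2/L)\rho}.\]
On $\mathcal G_1$ the Hessian of $\Lambda$ lies between $0$ and $LI$, so the Jacobian of $\Phi$ lies in $[0,1]$. Therefore
\[{\rm vol}(\mathcal G_1\cap B_\rho)\ge(1-2/L)^d\,{\rm vol}(B_\rho)\ge\tfrac78{\rm vol}(B_\rho).\]
The same holds for the set $\mathcal G_2$ defined by $Y$.

For $\lambda=0$ take $\mu_1=\mu_2=0$. Otherwise let $\rho=8d|\lambda|$. The ball $B_{\rho-|\lambda|}$ has volume at least $\frac78{\rm vol}(B_\rho)$. The conditions $\mu_1\in\mathcal G_1$ and $\lambda-\mu_1\in\mathcal G_2$ remove from it a volume of at most $\frac28{\rm vol}(B_\rho)$. Any remaining $\mu_1$ proves Lemma 1.

\medskip
The next lemma constructs a signed unbiased estimator of a Gaussian density. The obstacle is that a moment generating function may have complex zeros. As in multichannel deconvolution (see Casey and Walnut (1994)), we overcome it by a Bezout identity. We use the following special case of the division theorem of Skoda (1972, Th\'eor\`eme 1).

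{\it Let $g=(g_1,\ldots,g_p)$, $p>d$, be entire functions on $\mathbb C^d$, let $D>0$, and suppose $J=\int|g|^{-4d-2}e^{-D|z|^2}<\infty$. Then there are entire $h=(h_1,\ldots,h_p)$ with $\sum h_jg_j=1$ and $\int|h|^2|g|^{-4d}e^{-D|z|^2}\le2J$.}

The integrals are with respect to Lebesgue measure. It is important that the bound does not depend on $p$. Set
\[\ep=1/(144L),\qquad W(r)=\exp(-\ep|r|^2/2).\]

\begin{lemma}
There is $\tau>0$, depending only on $d$, with the following property. Let $\xi,\eta$ be independent, centered and sub-Gaussian with parameter $\sqrt L$, and let $R=\xi-\eta$. Then there is a real continuous function $k$ on $\R^d\times\R^d$ such that
\begin{equation}\label{signed}
Ek(\xi+\theta,R)=\gamma_\tau(\theta)\quad(\theta\in\R^d),\qquad|k(y,r)|\le C\gamma_{2\tau}(y)W(r).
\end{equation}
\end{lemma}
{\it Proof of Lemma 2}. For multi-indices $j$, $z\in\mathbb C^d$ and $t>0$ put
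\[G_j(z)=E\{e^{z\cdot\xi}R^je^{-\ep|R|^2}\},\qquad N_t(z)=\sum_j\frac{t^{|j|}}{j!}|G_j(z)|^2 .\]
The $G_j$ are entire. We first show that
\begin{equation}\label{corona}
ce^{-C|z|^2}\le N_\ep(z)\le Ce^{C|z|^2}.
\end{equation}
By (\ref{sq}), $Ee^{18\ep|R|^2}\le2^{d/2}$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{upper}
N_\ep(z)\le N_{9\ep}(z)\le E\{e^{2{\rm Re}\,z\cdot\xi}e^{9\ep|R|^2}\}\le Ce^{C|z|^2}.
\end{equation}

For the lower bound let $M_1(z)=Ee^{z\cdot\xi}$ and $M_2(z)=Ee^{z\cdot\eta}$. Given $u\in\mathbb C^d$, expand $\exp(u\cdot w+\ep\,w\cdot w)=\sum c_jw^j$. For real $r$ we have $\sum|c_jr^j|\le\exp(|u||r|+\ep|r|^2)$, so dominated convergence gives
\[M_1(z+u)M_2(-u)=Ee^{z\cdot\xi+u\cdot R}=\sum_jc_jG_j(z).\]
By the orthogonality of monomials,
\[\sum_j\frac{j!\,|c_j|^2}{(3\ep)^{|j|}}=\Big(\frac{3\ep}\pi\Big)^d\int_{\mathbb C^d}|e^{u\cdot w+\ep w\cdot w}|^2e^{-3\ep|w|^2}\le Ce^{C|u|^2}.\]
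Consequently
\begin{equation}\label{cs}
|M_1(z+u)M_2(-u)|^2\le Ce^{C|u|^2}N_{3\ep}(z).
\end{equation}

Take $u=\zeta z$ and average over the circle $|\zeta|=2$. The mean of $\log|M_2(-\zeta z)|$ is at least $\log M_2(0)=0$. The function
\[\phi(\zeta)=9L|z|^2/2-\log|M_1((1+\zeta)z)|\]
is superharmonic and nonnegative for $|\zeta|\le2$, and $\phi(-1)=9L|z|^2/2$. The Poisson kernel of the disc at the point $-1$ is at least $1/3$, so the mean of $\phi$ is at most $3\phi(-1)$. Thus the mean of $\log|M_1((1+\zeta)z)|$ is at least $-9L|z|^2$.

It follows that $|M_1(z+u)M_2(-u)|\ge e^{-9L|z|^2}$ for some $u$ with $|u|=2|z|$. By (\ref{cs}), $N_{3\ep}(z)\ge ce^{-C|z|^2}$. Now $N_{3\ep}^2\le N_\ep N_{9\ep}$ and (\ref{upper}) give (\ref{corona}).

Put $g_j=(\ep^{|j|}/j!)^{1/2}G_j$, so that $\sum|g_j|^2=N_\ep$. By (\ref{corona}) we can choose $D$, depending only on $d$, with $\int N_\ep^{-2d-1}e^{-D|z|^2}\le C$. Fix $0<\nu\le1$ and apply Skoda's theorem to the system consisting of the constant $\nu$ and finitely many of the $g_j$. If enough of them are taken, then $J\le2C$ by dominated convergence. We obtain entire functions $h^\nu_*,h^\nu_j$ with
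\[\nu h_*^\nu+\sum h^\nu_jg_j=1.\]
Skoda's bound, (\ref{corona}) and the mean value inequality on unit balls show that $|h^\nu_*|^2+\sum|h^\nu_j|^2\le Ce^{C|z|^2}$, uniformly in $\nu$.

Let $\nu\to0$ along a sequence on which every $h_j^\nu$ converges locally uniformly, say to $h_j$ (omitted indices have $h_j^\nu=0$). At each $z$ the convergence is weak in $\ell^2$. Hence
\[\sum_jh_jg_j=1,\qquad\Big(\sum_j|h_j(z)|^2\Big)^{1/2}\le Ce^{\tau|z|^2/4}\]
for some $\tau$ depending only on $d$.

Define
\[\kappa(z,r)=e^{-\ep|r|^2}\sum_jh_j(z)\,(\ep^{|j|}/j!)^{1/2}\,r^j .\]
By the Cauchy--Schwarz inequality the series converges locally uniformly. So $\kappa$ is continuous, is entire in $z$, and satisfies
\[|\kappa(z,r)|\le Ce^{\tau|z|^2/4}W(r),\qquad E\{e^{z\cdot\xi}\kappa(z,R)\}=1 .\]
Finally put
\[k(y,r)={\rm Re}\,\frac1{(2\pi)^d}\int_{\R^d}e^{\tau z\cdot z/2+z\cdot y}\kappa(z,r)\,dt,\qquad z=x+it.\]
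The integrand is at most $CW(r)\exp(3\tau|x|^2/4+x\cdot y-\tau|t|^2/4)$ in modulus. By Cauchy's theorem the integral does not depend on $x\in\R^d$. The choice $x=0$ and Fubini's theorem give the identity in (\ref{signed}). The choice $x=-2y/(3\tau)$ gives $|k(y,r)|\le Ce^{-|y|^2/(3\tau)}W(r)$. This proves Lemma 2.

\medskip
The last lemma removes the negative values. Near each point of a lattice we use the tilt that matches the logarithmic slope of a wide Gaussian density. A nonnegative kernel then reproduces this density up to a small relative error. Lemma 2 cancels the error without destroying nonnegativity.

\begin{lemma}
There are $a>0$ and $0<\delta<1$, depending only on $d$, with the following property. If $X,Y$ are independent, centered and sub-Gaussian with parameter $1$, there is a Borel function $K\ge0$ such that
\begin{equation}\label{pos}
EK(X+\theta,X-Y)=\delta\gamma_a(\theta)\quad(\theta\in\R^d),\qquad\int K(x,r)\,dx\le1\quad(r\in\R^d).
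\end{equation}
\end{lemma}
{\it Proof of Lemma 3}. Let $A$ be a large number, to be chosen depending only on $d$, and let $\beta=1/(8A)$. The constants $C,c$ below do not depend on $A$.

For $b\in\mathbb Z^d$ put $\lambda=-\beta b$ and take $\mu_1,\mu_2,m_1,m_2$ from Lemma 1. Let $\xi,\eta$ be independent, with the two tilted laws shifted to have mean zero. Let $R=\xi-\eta$, and take $k$ from Lemma 2. All these objects depend on $b$, but the bounds do not.

\smallskip
{\it Step 1: a nonnegative approximation}. Let $\bar W=EW(R)$. By Jensen's inequality $c\le\bar W\le1$. Put $m_0=E\{\xi W(R)\}/\bar W$, and let $\xi^*$ have the law of $\xi-m_0$ under the weight $W(R)/\bar W$. Then $|m_0|\le C$, $E\xi^*=0$ and $Ee^{c|\xi^*|^2}\le C$. Define
\[k_b^+(y,r)=\gamma_{A+\tau}(y-m_0)W(r)/\bar W,\qquad v_b(y)=E\gamma_A(y+\xi^*).\]
Then $Ek_b^+(\xi+\theta,R)=(\gamma_\tau*v_b)(\theta)$.

The Hessian of $\gamma_A$ has norm at most $CA^{-1}\gamma_{2A}$. Also, for $0\le t\le1$,
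\[\gamma_{2A}(y+t\xi^*)\le C\gamma_{4A}(y)e^{|\xi^*|^2/(4A)}.\]
Since $E\xi^*=0$, Taylor's formula gives, for large $A$,
\begin{equation}\label{taylor}
|v_b-\gamma_A|\le CA^{-1}\gamma_{4A}.
\end{equation}

\smallskip
{\it Step 2: the correction}. Put
\[S(x)=\sum_be^{\beta|x-b|^2/2}v_b(x-b),\qquad Q(x)=\sum_be^{\beta|x-b|^2/2}\gamma_{A/4}(x-b),\]
and $S_0=(8/7)^{d/2}$. We have
\[e^{\beta|y|^2/2}\gamma_A(y)=S_0\gamma_{8A/7}(y),\qquad e^{\beta|y|^2/2}\gamma_{4A}(y)=2^{d/2}\gamma_{8A}(y).\]
By Poisson summation, $|\sum_b\gamma_t(x-b)-1|\le C/t$ for $t\ge1$. With (\ref{taylor}) this gives $|S-S_0|\le C/A$ and $1/2\le Q\le C$ for large $A$. Therefore the functions
\[w_b(y)=\gamma_{A/4}(y)\,\frac{S_0-S(b+y)}{Q(b+y)}\]
satisfy $|w_b|\le CA^{-1}\gamma_{A/4}$ and
\begin{equation}\label{unity}
\sum_be^{\beta|x-b|^2/2}(v_b+w_b)(x-b)=S_0\qquad(x\in\R^d).
\end{equation}
The sum of the absolute values of these terms is bounded in $x$.

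Define
\[k_b(y,r)=k_b^+(y,r)+\int k(y-u,r)w_b(u)\,du .\]
By (\ref{signed}),
\begin{equation}\label{local}
Ek_b(\xi+\theta,R)=\{\gamma_\tau*(v_b+w_b)\}(\theta).
\end{equation}
For $A\ge8\tau$ the integral in the definition of $k_b$ is at most $CA^{-1}\gamma_{A/2}(y)W(r)$ in modulus, whereas
\[c\gamma_{A/2}(y)W(r)\le k_b^+(y,r)\le C\gamma_{4A}(y)W(r).\]
So for large $A$
\begin{equation}\label{kb}
0\le k_b(y,r)\le C\gamma_{4A}(y)W(r).
\end{equation}

\smallskip
{\it Step 3: return to $X$ and $Y$}. Put $t_b=b-\tau\lambda$ and $\ell_b=\log Ee^{\mu_1\cdot X+\mu_2\cdot Y}\ge0$. Define
\begin{align*}
K_b(x,r)={}&\exp\{\beta|b|^2/2+\tau|\lambda|^2/2+\lambda\cdot x-\mu_2\cdot r-\ell_b\}\\
&\times k_b(x-m_1-t_b,\ r-m_1+m_2).
\end{align*}
Since $\lambda\cdot X-\mu_2\cdot(X-Y)=\mu_1\cdot X+\mu_2\cdot Y$, a change of measure and (\ref{local}) give
\begin{align*}
EK_b(X+\theta,X-Y)&=e^{\beta|b|^2/2+\tau|\lambda|^2/2+\lambda\cdot\theta}\,Ek_b(\xi+\theta-t_b,R)\\
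&=e^{\beta|b|^2/2+\tau|\lambda|^2/2+\lambda\cdot\theta}\int\gamma_\tau(\theta-x+\tau\lambda)(v_b+w_b)(x-b)\,dx\\
&=\int\gamma_\tau(\theta-x)\,e^{-\beta|x|^2/2}\,e^{\beta|x-b|^2/2}(v_b+w_b)(x-b)\,dx .
\end{align*}
Summing over $b$ and using (\ref{unity}), we get
\begin{equation}\label{sum}
E\sum_bK_b(X+\theta,X-Y)=S_0(2\pi/\beta)^{d/2}\gamma_{\tau+1/\beta}(\theta).
\end{equation}

It remains to bound the integrals in $x$. In the variables $y=x-m_1-t_b$ and $r'=r-m_1+m_2$,
\[\lambda\cdot x-\mu_2\cdot r=\lambda\cdot y-\mu_2\cdot r'+\mu_1\cdot m_1+\mu_2\cdot m_2-\beta|b|^2-\tau|\lambda|^2 .\]
By Lemma 1, $|\mu_i\cdot m_i|\le C|\lambda|^2$ and $e^{-\mu_2\cdot r'}W(r')\le e^{C|\lambda|^2}$. Also $\int e^{\lambda\cdot y}\gamma_{4A}(y)\,dy=e^{\beta|b|^2/4}$. Hence (\ref{kb}) gives, for large $A$ and all $r$,
\[\int K_b(x,r)\,dx\le C\exp\{-\beta|b|^2/4+C\beta^2|b|^2\}\le Ce^{-\beta|b|^2/8}.\]
Now fix $A$. The last bounds are summable in $b$. Divide $\sum_bK_b$ by a sufficiently large constant depending only on $d$. By (\ref{sum}) the result satisfies (\ref{pos}) with $a=\tau+8A$. This proves Lemma 3.

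\section{The main results}

The two vectors in the following theorem may have different distributions, and neither needs a density.

\begin{theorem}
Let $X,Y$ be independent vectors in $\R^d$, sub-Gaussian with parameter $s$, and let $U$ be uniform on $[0,1]$ and independent of them. There is a Borel function $\psi$, depending on the distributions of $X$ and $Y$, such that
\[X-\psi(X-Y,U)\ \sim\ N(0,C_ds^2I),\]
where $C_d$ depends only on $d$.
\end{theorem}
{\it Proof of Theorem 1}. Shifts and a common scale can be absorbed in $\psi$, so assume $EX=EY=0$ and $s=1$. Take $K,a,\delta$ from Lemma 3.

Given $X-Y=r$, declare a success with probability $\int K(x,r)\,dx$. In case of success draw $V$ from the density proportional to $K(\cdot,r)$. For a Borel set $B$,
\[P(\mbox{success},\ X-V\in B)=\int_BEK(X-y,X-Y)\,dy=\delta\int_B\gamma_a(y)\,dy .\]
Thus a success has probability $\delta$, and given a success $X-V$ is $N(0,aI)$.

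Let $F_0$ be the conditional law of $X$ given a failure. For $t,u>0$ put
\[q=\delta^{-1}\{\gamma_{t+u}-(1-\delta)F_0*\gamma_t\}.\]
Its integral is $1$. We claim that $q\ge0$ for suitable $t,u$ depending only on $d$. Indeed,
\[\sup_y\frac{\gamma_t(y-x)}{\gamma_{t+u}(y)}=(1+u/t)^{d/2}e^{|x|^2/(2u)}.\]
The measure $(1-\delta)F_0$ is dominated by the law of $X$. So, by (\ref{sq}),
\[(1-\delta)\int e^{|x|^2/(2u)}F_0(dx)\le1-\delta+E\{e^{|X|^2/(2u)}-1\}\le1-\delta/2\]
for large $u$. Choosing then $t$ with $(1+u/t)^{d/2}(1-\delta/2)\le1$ proves the claim.

After a success, add to $X-V$ an independent vector with density $q$. After a failure, add to $X$ an independent $N(0,(a+t)I)$ vector. The outcome has density
\[\delta\gamma_a*q+(1-\delta)F_0*\gamma_{a+t}=\gamma_{a+t+u}.\]
The difference between $X$ and the outcome is drawn from a Markov kernel that depends only on $X-Y$. Hence it can be realized as $\psi(X-Y,U)$. This proves Theorem 1.

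\medskip
The case $d=1$ has a dimension-free consequence. Suppose each coordinate of $\theta\in\R^N$ is observed twice, and all errors are independent, of known laws, and sub-Gaussian with parameter $s$. Applying Theorem 1 to each coordinate produces an exact $N(\theta,C_1s^2I)$ observation. So every risk function attainable in that Gaussian model is attainable from the given data, whatever the parameter set and the loss.

We return to a sample from $F(x-\theta)$. By Cram\'er's theorem, for $n=1$ an exactly normal equivariant estimator, even a randomized one, exists only for Gaussian $F$. For $n\geq2$ only the tails matter.

\begin{theorem}
(i) If $F$ is sub-Gaussian, an exactly normal randomized equivariant estimator exists for every $n\ge2$. If $F$ also has a density, a non-randomized one exists for every $n\ge4$.

(ii) Let $F$ have a bounded density. Suppose that for some $n$ a statistic, possibly randomized and not necessarily equivariant, has the law $N(\theta,\Sigma)$ for all $\theta$, with $\Sigma$ fixed. Then $F$ is sub-Gaussian.
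\end{theorem}
{\it Proof of Theorem 2}. For (i) take $T=X_1-\psi(X_1-X_2,U)$ with $\psi$ from Theorem 1. If $F$ has a density, the first coordinate of $X_3-X_4$ has a continuous distribution function that is free of $\theta$. Its probability integral transform is uniform and independent of $(X_1,X_2)$, and can serve as $U$.

For (ii), by adding Gaussian noise we may assume $\Sigma=\sigma^2I$ with $\sigma>0$. Let $p\le M$ be the density, and let
\[\rho(\theta)=\int\{p(x)p(x+\theta)\}^{1/2}dx\]
be the Hellinger affinity. The affinity is multiplicative over independent observations and does not decrease on passing to a randomized statistic. So
\begin{equation}\label{hell}
\rho(\theta)^n\le\exp\{-|\theta|^2/(8\sigma^2)\}.
\end{equation}
The density of $X_1-X_2$ at the point $\theta$ is
\begin{equation}\label{diff}
\int p(x)p(x+\theta)\,dx\le M\rho(\theta).
\end{equation}
Thus $Ee^{\alpha|X_1-X_2|^2}<\infty$ for some $\alpha>0$. By Fubini's theorem $Ee^{\alpha|X_1-x|^2}<\infty$ for some $x$. This proves Theorem 2.

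\medskip
Now let $d=1$, and let $\sigma_n^2$ be the infimum of the variances of exactly normal randomized equivariant estimators from $n$ observations. Its size is governed by
\[H=\sup_{\theta\ne0}\frac{\theta^2}{8\log\{1/\rho(\theta)\}},\]
where the ratio is $0$ if $\rho(\theta)=0$.

\begin{theorem}
Let $F$ be a sub-Gaussian law on the line with a bounded density. Then $0<H<\infty$, $\ n\sigma_n^2\ge H$ for all $n\ge2$, and
\[\limsup_{n\to\infty}n\sigma_n^2\le CH\]
with an absolute constant $C$.
\end{theorem}
{\it Proof of Theorem 3}. The function $\rho$ is continuous, $\rho(0)=1$, and $\rho<1$ elsewhere, so $H>0$. Inequality (\ref{hell}) gives $H\le n\sigma_n^2$, and this is finite by Theorem 2. By scaling assume $H=1$, so that $\rho(\theta)\le e^{-\theta^2/8}$.

Adding noise to the observations, we may replace $p$ by $p_v=p*\gamma_v$, $0<v\le1$. Let $\rho_v$ be its affinity. We show that for small $v$
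\begin{equation}\label{smooth}
\rho_v(\theta)\le e^{-c\theta^2}\qquad(\theta\in\R)
\end{equation}
with an absolute $c$. By (\ref{diff}), $F$ has tails $O(e^{-x^2/9})$. So $p_v$ has tails $O(e^{-x^2/36})$, uniformly in $v$. By the Cauchy--Schwarz inequality,
\[\rho_v(\theta)\le2\Big(\int_{|x|\ge|\theta|/2}p_v\Big)^{1/2}\le e^{-\theta^2/300}\]
for $|\theta|\ge\theta_0$, where $\theta_0$ depends on $F$ but not on $v$. As $v\to0$ we have $\sqrt{p_v}\to\sqrt p$ in $L^2$, so $\rho_v\to\rho$ uniformly. Hence for small $v$ the bound $\rho_v(\theta)\le e^{-\theta^2/300}$ holds for all $|\theta|\ge1$. For $0<|\theta|<1$ choose an integer $j$ with $1\le j|\theta|\le2$. The triangle inequality for the Hellinger distance gives
\[1-\rho_v(\theta)\ge j^{-2}\{1-\rho_v(j\theta)\}\ge c\theta^2.\]
This proves (\ref{smooth}).

Fix such a $v$. The density $p_v$ has finite Fisher information $\mathcal I>0$, and $\rho_v(u)=1-\mathcal Iu^2/8+o(u^2)$ as $u\to0$. For a sample from $p_v(x-\theta)$, draw $T$ from the density in $t$ proportional to $\prod_ip_v(X_i-t)^{1/2}$. This is a randomized equivariant estimator. We bound its tails in the manner of Ibragimov and Has'minskii (1981, Ch.~1). Let $\theta=0$ and
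\[Z_x=\int_{|u|>x}\prod_{i=1}^n\Big\{\frac{p_v(X_i+u)}{p_v(X_i)}\Big\}^{1/2}du .\]
Since $Z_x\le Z_0$,
\[P(|T|>x)=E(Z_x/Z_0)\le E(Z_x/Z_0)^{1/2}\le\{EZ_x\,EZ_0^{-1}\}^{1/2}.\]
By (\ref{smooth}),
\[EZ_x=\int_{|u|>x}\rho_v^n\,du\le e^{-cnx^2/2}\int\rho_v^{n/2}\,du.\]
If $\pi$ is the conditional density of $X_1$ given the residuals, then
\[Z_0^{-1}=\frac{\pi(X_1)^{1/2}}{\int\pi^{1/2}}\le\sup\pi\le\frac12\int|\pi'|.\]
Hence $EZ_0^{-1}\le\frac12E|\sum_i(p_v'/p_v)(X_i)|\le\frac12\sqrt{n\mathcal I}$.

By (\ref{smooth}) and dominated convergence, $\sqrt{n\mathcal I}\int\rho_v^{n/2}du\to\int e^{-u^2/16}du<8$. So for all large $n$
\[P(|T|>x)\le2e^{-cnx^2/4}\qquad(x>0).\]
Therefore the error of $T$ is sub-Gaussian with parameter $C/\sqrt n$. Let $T_1,T_2$ be two such estimators from disjoint samples. By Theorem 1, $T_1-\psi(T_1-T_2,U)$ is equivariant and exactly normal with variance at most $C/n$. Thus $\sigma_{2n+1}^2\le\sigma_{2n}^2\le C/n$ for large $n$, which proves Theorem 3.

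\medskip
For a uniform population, for example, the Pitman estimator has variance of order $n^{-2}$, while the least variance of an exactly normal estimator is of order $n^{-1}$.

We now come to Kagan's question. A vector $Z$ has a {\it nonsingular Gaussian component} if it is distributed as $Z'+\xi$, where $Z',\xi$ are independent and $\xi$ is Gaussian with a nonsingular covariance matrix. No moment or regularity assumption on $Z$ is made.

\begin{theorem}
For a random vector $Z$ in $\R^d$ the following are equivalent.

(i) $Z$ has a nonsingular Gaussian component.

(ii) For every sub-Gaussian population with a density there are a sample size $n$ and a non-randomized equivariant estimator whose error is distributed as $Z$.

(iii) $Z$ can be realized jointly with a sub-Gaussian vector $V$ so that, for all $\theta\in\R^d$ and bounded Borel $\varphi$,
\begin{equation}\label{tilt}
E\{e^{\theta\cdot V}\varphi(Z)\}=Ee^{\theta\cdot V}\;E\varphi(Z+\theta).
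\end{equation}
\end{theorem}

Property (iii) says that the location family of $Z$ is the observed part of a natural exponential family whose sufficient statistic $V$ is sub-Gaussian but may be hidden. For location families that are themselves exponential families, see Ferguson (1962).

\medskip\noindent
{\it Proof of Theorem 4}. Assume (i), and let $\Sigma$ be the covariance of $\xi$, which we take centered. Averaging the estimators of Theorem 2 over $m$ disjoint pairs gives an error with law $N(0,\sigma^2I/m)$. Choose $m$ with $\sigma^2I/m\le\Sigma$. Add an independent copy of $Z'$ and an independent $N(0,\Sigma-\sigma^2I/m)$ vector. The error is now distributed as $Z$. All the randomization can be generated from one uniform variable, and hence from the difference of two further observations. So (ii) holds.

Assume (ii) and apply it to the standard Gaussian population. In (\ref{equiv}) the vector $\bar X-\theta$ is $N(0,I/n)$ and is independent of the residuals. This gives (i).

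If (i) holds, then $V=\Sigma^{-1}\xi$ satisfies (iii).

Finally assume (iii). Let $f$ be the characteristic function of $Z$, and choose $b>0$ with $Ee^{b|V|^2/2}<\infty$. By (\ref{tilt}),
\begin{equation}\label{joint}
Ee^{it\cdot Z+w\cdot V}=f(t)\,e^{it\cdot w}\,Ee^{w\cdot V}
\end{equation}
for real $t,w$. Both sides are entire in $w$, so this holds for complex $w$. Substitute $w=\sqrt b\,N-ibt$, with $N$ an independent standard Gaussian vector, and average over $N$. Fubini's theorem applies because $Ee^{\sqrt bN\cdot V}=Ee^{b|V|^2/2}<\infty$. The left side becomes $E\{e^{it\cdot(Z-bV)}e^{b|V|^2/2}\}$. The right side becomes
\[f(t)e^{b|t|^2}E\exp\{b(V+it)\cdot(V+it)/2-ibt\cdot V\}=f(t)e^{b|t|^2/2}Ee^{b|V|^2/2}.\]
So $f(t)e^{b|t|^2/2}$ is the characteristic function of $Z-bV$ under the probability weight proportional to $e^{b|V|^2/2}$. Hence $Z$ has the component $N(0,bI)$. This proves Theorem 4.

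\medskip
Kagan and Klebanov (2010) studied joint characteristic functions that, for two real variables, have the Gaussian-like form
\begin{equation}\label{KK}
f(t)g(u)e^{-\alpha tu},
\end{equation}
and left open the description of the possible pairs $f,g$. For sub-Gaussian marginals, the pairs that admit some dependence of this form can now be identified.

\begin{theorem}
Let $f,g$ be characteristic functions of sub-Gaussian laws on the line. Then (\ref{KK}) is a characteristic function for some real $\alpha\ne0$ iff both laws have nondegenerate Gaussian components.
\end{theorem}
{\it Proof of Theorem 5}. Suppose the laws have Gaussian components with variances $v_1,v_2>0$. Give these components a covariance $\alpha$ with $0<\alpha^2\le v_1v_2$ and keep the other summands independent. The resulting pair has the characteristic function (\ref{KK}).

Conversely, let $(Z,V')$ have the characteristic function (\ref{KK}), and put $V=V'/\alpha$. Then (\ref{joint}) holds for imaginary $w$, and hence for all $w$. As in the proof of Theorem 4, $Z$ has a Gaussian component. By symmetry so does $V'$. This proves Theorem 5.

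\medskip
Three questions remain open here. We do not know whether randomization can be avoided in Theorem 2 for $n=2$ or $3$ when $F$ has a density, how the best constant $C_d$ in Theorem 1 grows with $d$, or what the exact limit of $n\sigma_n^2$ is.

\section*{References}
\noindent
Boll, C. H. {\it Comparison of Experiments in the Infinite Case}. Ph.D. thesis, Stanford University (1955).

\medskip\noindent
Casey, S. D., Walnut, D. F. Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms. {\it SIAM Review}, {\bf 36} (1994), 537--577.

\medskip\noindent
Cram\'er, H. \"Uber eine Eigenschaft der normalen Verteilungsfunktion. {\it Math. Z.}, {\bf 41} (1936), 405--414.

\medskip\noindent
Ferguson, T. S. Location and scale parameters in exponential families of distributions. {\it Ann. Math. Stat.}, {\bf 33} (1962), 986--1001.

\medskip\noindent
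van Handel, R. On the subgaussian comparison theorem. arXiv:2512.18588 (2025).

\medskip\noindent
Ibragimov, I. A., Has'minskii, R. Z. {\it Statistical Estimation: Asymptotic Theory}. Springer, N. Y. (1981).

\medskip\noindent
Kagan, A. M. The KLR-theorem revisited. arXiv:1902.06800 (2019).

\medskip\noindent
Kagan, A. M., Klebanov, L. B. A class of multivariate distributions related to distributions with a Gaussian component. {\it IMS Collections}, {\bf 7} (2010), 105--112.

\medskip\noindent
Kagan, A. M., Linnik, Yu. V., Rao, C. R. On a characterization of the normal law based on a property of the sample average. {\it Sankhy\=a}, {\bf A 27} (1965), 405--406.

\medskip\noindent
Kagan, A. M., Linnik, Yu. V., Rao, C. R. {\it Characterization Problems in Mathematical Statistics}. Wiley, N. Y. (1973).

\medskip\noindent
Klebanov, L. B., Volchenkova, I. V., Kakosyan, A. V. On a characterization of infinitely divisible distributions with Gaussian component. arXiv:1508.05728 (2015).

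\medskip\noindent
Lehmann, E. L. Comparing location experiments. {\it Ann. Statist.}, {\bf 16} (1988), 521--533.

\medskip\noindent
Lou, M., Bresler, G., Pananjady, A. Computationally efficient reductions between some statistical models. arXiv:2402.07717 (2024).

\medskip\noindent
Skoda, H. Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids. {\it Ann. Sci. \'Ecole Norm. Sup.} (4), {\bf 5} (1972), 545--579.

\medskip\noindent
Torgersen, E. N. Comparison of translation experiments. {\it Ann. Math. Stat.}, {\bf 43} (1972), 1383--1399.

\end{document}
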